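\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Exc}{\operatorname{Exc}}

\title{Polynomial Regression Without Polynomial Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial regression algorithm of Kalai et al.\ is the standard tool for agnostically learning halfspaces, and its analysis rests on low-degree approximations to the sign function. Bun and Steinke proved that no accurate approximation exists, in any degree, under the density $w_\gamma\propto\exp(-|t|^\gamma)$ with $\gamma<1$. They inferred that the algorithm cannot learn there. In this work, we ask whether the algorithm really fails.

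Firstly, we show that the unmodified algorithm learns thresholds under \emph{every} distribution on the line. Under $w_\gamma$, with degree $d$ and $m\ge\mathrm{poly}(d)$ examples, its excess error is $\Theta(\min\{1,(\log m)^{1/\gamma}/d\})$, which increases with $m$.

Secondly, it learns halfspaces in polynomial time under heavy-tailed spherically symmetric distributions on $\R^n$, such as the multivariate Cauchy distribution. When the radius is drawn from $w_\gamma$, the time is $n^{\tilde O(1/\eps^2)}$, although the target may be at constant distance from every polynomial.

Finally, under the product density $w_\gamma^n$ the algorithm does fail. It needs degree $\Omega(n)$, at every sample size above a constant multiple of the number of monomials. The proof gives a general way to transfer weighted inapproximability results to random samples that are too small to reproduce the weighted norm.
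\end{abstract}

\section{Introduction}

Agnostic learning is closely tied to polynomial approximation. If every concept in a class is close in $L_1$ to a low-degree polynomial, then polynomial regression learns the class \cite{KKMS08}. For product distributions on the hypercube and for the Gaussian distribution, there is a converse that applies to all statistical query algorithms \cite{DFTWW15,DKPZ21}. It has therefore become customary to measure the power of polynomial regression by the degree needed for approximation.

However, the algorithm never sees the distribution. It sees a sample, and a polynomial may fit the sample while being enormous far out in the tails. In this work, we show that for heavy-tailed distributions this distinction can decide whether the algorithm learns.

\subsection{Learning Under Heavy Tails}

Let $\Pd$ be the space of polynomials of degree at most $d\ge1$ on $\R^n$, and let $N=\binom{n+d}{d}$ be its dimension. The $L_1$ regression algorithm \cite{KKMS08} draws $m$ examples $(x_i,y_i)\in\R^n\times\{\pm1\}$ and finds $\hat p\in\Pd$ minimising $\sum_i|\hat p(x_i)-y_i|$. It outputs $h=\sgn(\hat p-\hat\theta)$, where $\hat\theta\in[-1,1]$ minimises the number of mistakes on the sample and $\sgn(0)=1$. Our results hold however ties are broken. For a distribution $\mu$ on $\R^n$, the \emph{excess error} of the algorithm is
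\[
\Exc_\mu(d,m)=\sup\Big(\E\big[\PP[h(x)\ne y]\big]-\inf_{\text{halfspaces }f}\PP[f(x)\ne y]\Big).
\]
The supremum is over all distributions of $(x,y)$ with $x\sim\mu$, and the expectation is over the sample.

Fix $\gamma\in(0,1)$, and let $w=w_\gamma$ be the probability density proportional to $\exp(-|t|^\gamma)$. Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$.

\begin{theorem}[\cite{BS14}]\label{thm:BS}
Every polynomial $q$ satisfies $\int|q(t)-\sgn(t)|\,w_\gamma(t)\,dt\ge c$.
\end{theorem}

Bun and Steinke conclude from this that polynomial regression cannot learn thresholds under $w_\gamma$ to arbitrarily small error, and they draw the same conclusion for multivariate distributions. What Theorem~\ref{thm:BS} rules out, though, is the hypothesis of one analysis of the algorithm.

\begin{question}\label{q:main}
Does polynomial regression actually fail when approximating polynomials do not exist?
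\end{question}

\subsubsection{Our Results}

On the real line the answer is no, provided that the algorithm is not given too much data.

\begin{theorem}\label{thm:line}
Let $n=1$.
\begin{enumerate}
\item There is an absolute constant $C$ such that, for every distribution $\mu$ and every $\eps>0$, we have $\Exc_\mu(d,\lceil Cd/\eps^2\rceil)\le\eps$ for all sufficiently large $d$.
\item For all $m\ge2$, we have $\Exc_{w_\gamma}(d,m)\le C(\log m)^{1/\gamma}/d+C\sqrt{d/m}$.
\item For all $m\ge Cd^{20}$, we have $\Exc_{w_\gamma}(d,m)\ge c\min\{1,(\log m)^{1/\gamma}/d\}$.
\end{enumerate}
\end{theorem}

Thus degree $\tilde O(1/\eps)$ suffices under $w_\gamma$. Along any sequence with $m/d\to\infty$, the excess error tends to zero if and only if $\log m=o(d^\gamma)$. The conclusion of Bun and Steinke describes the limit in which $d$ is fixed and $m\to\infty$.

The second part has a simple explanation. The sample lies in an interval of length about $(\log m)^{1/\gamma}$, on which polynomials of much larger degree approximate the sign function. This explanation breaks down in high dimension. For $d\le n$, generalisation calls for $m\ge N\ge2^d$ examples, and then the interval has length $\Omega(d^{1/\gamma})$, which outgrows the degree. Nevertheless, the algorithm can succeed with constant degree.

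\begin{theorem}\label{thm:sphere}
There is an absolute constant $C$ such that the following holds. Let $\mu$ be spherically symmetric on $\R^n$, let $d$ be odd with $n\ge Cd^4$, and let $R>0$ satisfy $\PP[|x|>R]\le N/(8m)$. Then
\[
\Exc_\mu(d,m)\le C\,\E\min\Big\{1,\frac{R}{\sqrt d\,|x|}\Big\}+C\sqrt{N/m}.
\]
\end{theorem}

No moments are assumed. For $m=\Theta(N/\eps^2)$, the radius $R$ is a fixed quantile of $|x|$. Hence degree $O_\eps(1)$ suffices for large $n$ whenever the laws of $|x|$, suitably rescaled, are tight in $(0,\infty)$. This includes the multivariate Cauchy distribution, under which no nonconstant polynomial is integrable. The algorithm is affinely invariant, so elliptical distributions are covered too.

\begin{corollary}\label{cor:radial}
Let $\mu$ be the law of $tz$, where $t\sim w_\gamma$ and $z$ is an independent uniform unit vector in $\R^n$.
\begin{enumerate}
\item Every polynomial $p$ has $\E|p(x)-\sgn(x_1)|\ge c$. Moreover, $\liminf_{m\to\infty}\Exc_\mu(d,m)\ge c$ for all $n$ and $d$.
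\item For every $\eps\in(0,1/2)$ there is $d=\tilde O(1/\eps^2)$ such that $\Exc_\mu(d,\lceil CN/\eps^2\rceil)\le\eps$ for all $n\ge Cd^4$.
\end{enumerate}
\end{corollary}

Up to logarithms, this is the degree needed under the Gaussian distribution \cite{DKN10,DKPZ21}. The reason is that most monomials have degree exactly $d$. They can interpolate the $N/4$ most distant examples, and by homogeneity they remain negligible on all the others.

This suggests that the algorithm might always escape Theorem~\ref{thm:BS} at the right sample size. Our last result shows that it does not.

\begin{theorem}\label{thm:product}
Let $\mu$ have the product density $w_\gamma^n$. If $d\le cn$ and $m\ge CN$, then $\Exc_\mu(d,m)\ge c$. On the other hand, for $\eps\in(0,1/2)$, some $d\le(n/\eps)^C$ gives $\Exc_\mu(d,\lceil CN/\eps^2\rceil)\le\eps$.
\end{theorem}

The condition $m\ge CN$ is the one under which the algorithm's generalisation bound is small. Subject to it, the best running time for small constant excess error is $2^{\tilde\Theta(n)}$. So the same obstruction to approximation costs exponential time when it is placed in the coordinates, and almost nothing when it is placed in the radius.

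The difficulty in the lower bound is that $m$ may be only a constant multiple of $N$. Theorem~\ref{thm:BS} depends on tail events of arbitrarily small probability, and the algorithm has enough parameters to interpolate all examples that fall in such an event. Our proof uses the fact that the monomials divisible by $x_1^j$ form at most a $(d/n)^j$ fraction of all monomials. From this we deduce that a typical example has little influence on a suitably weighted fit, no matter where its first coordinate is placed. The resulting transfer theorem (Theorem~\ref{thm:transfer}) assumes nothing about the other coordinates.

\subsubsection{Related Work}

The closest work is \cite{BS14}, which builds on the degree-free inequalities of Nevai and Totik \cite{NT86,NT87}. Slot, Tiegel and Wiedmer \cite{STW24} extended Theorem~\ref{thm:BS} to densities with a single heavy tail. On the positive side, approximation bounds are known for log-concave distributions \cite{KKMS08,KKM13}, at the critical exponent $\gamma=1$ \cite{BK25}, and under Carleman's condition \cite{KW25}. All of these concern approximation under the distribution itself, so they cannot reach the settings of Theorem~\ref{thm:line} or Corollary~\ref{cor:radial}. Work on fitting polynomials to random samples, such as \cite{CDL13,KKP17}, asks how many examples make the sample behave like the distribution. We study what happens before that point. To our knowledge, Question~\ref{q:main} has not been considered.

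Our results are about this particular algorithm. Other methods learn halfspaces under product distributions \cite{BOW10}, and in the spherical case one could discard distant examples by hand. Theorem~\ref{thm:sphere} shows that the algorithm achieves this effect unaided. It is related to benign overfitting \cite{BLLT20}, to the self-regularising effect of high-degree features \cite{GMMM21}, and to examples in which more data hurts \cite{Nak19}. Those works concern noise in the labels at or beyond the interpolation threshold, whereas here $m\gg N$ and the effect comes from the tails of $x$.

The proof of Theorem~\ref{thm:product} borrows the leave-one-out method from high-dimensional robust regression \cite{EBBLY13} and self-concordant losses from convex optimisation \cite{NN94}.

\section{Regression in One Variable}

\subsection{Background}

We use the following classical inequalities \cite{BE95} for a univariate polynomial $q$ of degree at most $d$. Let $I=[-L,L]$, and let $E\subseteq I$ have positive measure.
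\begin{align*}
|q(u)|&\le(2|u|/L)^d\sup\nolimits_I|q|\quad\text{for }|u|\ge L &&\text{(Chebyshev)}\\
\sup\nolimits_I|q|&\le\frac{(d+1)^2}{2L}\int_I|q| &&\text{(Nikolskii)}\\
\sup\nolimits_I|q|&\le(4|I|/|E|)^d\sup\nolimits_E|q| &&\text{(Remez)}
\end{align*}
Bernstein's inequality states that a bounded function $F$ with Fourier spectrum in $[-\Omega,\Omega]$ satisfies $\|F'\|_\infty\le\Omega\|F\|_\infty$. We also need the Chebyshev--Markov--Stieltjes inequality.

\begin{theorem}[{\cite[\S2.5]{Akh65}}]\label{thm:CMS}
Let $\nu,\nu'$ be finite positive measures on $\R$ whose moments agree up to order $d$. Let $Q$ be a polynomial of degree at most $d/2$ with $Q(\theta)=1$. Then $|\nu(I)-\nu'(I)|\le\int Q^2\,d\nu$ for every half-line $I$ with endpoint $\theta$.
\end{theorem}

Finally, the signs of polynomials in $\Pd$ have VC dimension at most $N$. Hence \cite[\S8.3]{Ver18}, for any fixed function $g$ with $|g|\le2$,
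\begin{equation}\label{eq:VC}
\E\sup_{p\in\Pd}\Big|\frac1m\sum_ig(x_i,y_i)\sgn p(x_i)-\E[g(x,y)\sgn p(x)]\Big|\le C\sqrt{N/m},
\end{equation}
with $C$ absolute.

\subsection{The Upper Bound}

Define the \emph{sample approximation error} of a function $f$ by
\[
A(f)=\E\min_{p\in\Pd}\frac1m\sum_i|p(x_i)-f(x_i)|.
\]
The argument of Kalai et al.\ works with the minimum inside the expectation.

\begin{lemma}\label{lem:KKMS}
In any dimension, $\Exc_\mu(d,m)\le\frac12\sup_fA(f)+C\sqrt{N/m}$, where $f$ ranges over halfspaces and $C$ is absolute.
\end{lemma}

\begin{proof}
For uniform $\theta\in[-1,1]$, we have $\sgn(\hat p(x_i)-\theta)\ne y_i$ with probability at most $|\hat p(x_i)-y_i|/2$. So for every $p\in\Pd$ and every $f$, the empirical error of $h$ is at most
\[
\frac1{2m}\sum_i|p(x_i)-f(x_i)|+\frac1{2m}\sum_i|f(x_i)-y_i|.
\]
Minimise over $p$, take expectations, and apply \eqref{eq:VC}.
\end{proof}

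\begin{proposition}\label{prop:line}
Let $f$ be a halfspace on $\R$ with boundary point $\theta$. For every distribution and every $R>0$,
\[
A(f)\le\frac{8m}{d}\,\PP[|x-\theta|>R]+2\,\E\min\Big\{1,\frac{8R}{d|x-\theta|}\Big\}^2.
\]
\end{proposition}

\begin{proof}
Let $Z=\{i:|x_i-\theta|>R\}$. The first term bounds the probability that $|Z|>d/8$, and in that case we use $p=0$. Suppose that $|Z|\le d/8$. Let $k\ge d/8$ be the largest odd integer not exceeding $d/4+1$. Let $U(u)=\pm T_k(u)/(ku)$, where $T_k$ is the Chebyshev polynomial and the sign makes $U(0)=1$. On $[-1,1]$ we have $|U(u)|\le\min\{1,1/(k|u|)\}$. The polynomial
\[
Q(x)=U\Big(\frac{x-\theta}{R}\Big)\prod_{i\in Z}\Big(1-\frac{(x-\theta)^2}{(x_i-\theta)^2}\Big)
\]
has degree at most $d/2$ and $Q(\theta)=1$. It vanishes at $x_i$ for $i\in Z$, and at the other sample points the product lies in $[0,1]$. Thus $|Q(x_i)|\le\min\{1,8R/(d|x_i-\theta|)\}$ for all $i$.

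By linear programming duality, $\min_p\sum_i|p(x_i)-f(x_i)|=\sum_i\phi_if(x_i)$ for some $\phi\in[-1,1]^m$ with $\sum_i\phi_ip(x_i)=0$ for all $p\in\Pd$. The measures $\nu_\pm=\sum_i\max\{\pm\phi_i,0\}\delta_{x_i}$ have the same moments up to order $d$. Theorem~\ref{thm:CMS} gives $\sum_i\phi_if(x_i)\le2\int Q^2d\nu_+\le2\sum_iQ(x_i)^2$.
\end{proof}

In particular, if $x$ has density at most $K$ and $\PP[|x|>R]\le m^{-2}$, then every halfspace on $\R$ has
\begin{equation}\label{eq:density}
A(f)\le CKR/d+8/m.
\end{equation}
For $|\theta|\le R$, this is the proposition with radius $2R$. For $|\theta|>R$, the function $f$ is constant on the sample except with probability $1/m$.

\begin{proof}[Proof of Theorem~\ref{thm:line}, parts 1 and 2]
Part 2 follows from Lemma~\ref{lem:KKMS} and \eqref{eq:density} with $R=C(\log m)^{1/\gamma}$.

In part 1 the ratio $m/d$ is bounded. If $\theta$ is not an atom of $\mu$, then letting $d\to\infty$ and then $R\to\infty$ in Proposition~\ref{prop:line} shows that $A(f)\to0$. Such halfspaces are dense in the set of all halfspaces on $\R$, which is totally bounded in $L_1(\mu)$. Since $A$ is $1$-Lipschitz on $L_1(\mu)$, we get $\sup_fA(f)\to0$. Now apply Lemma~\ref{lem:KKMS}.
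\end{proof}

\subsection{A Markov Inequality on a Finite Interval}

We need a version of the degree-free Markov inequality used in \cite{BS14} that involves only a finite interval. The proof is the classical Poisson integral argument (see \cite{Koo88}).

\begin{lemma}\label{lem:markov}
Let $q$ have degree at most $d$, and let $\max\{d,10\}\le L\le\infty$. Then
\[
\sup_{[-1,1]}(|q|+|q'|)\le C\int_{-L}^L|q(u)|e^{-2|u|^\gamma}du.
\]
\end{lemma}

\begin{proof}
We may assume that $L$ is finite and the integral equals $1$. Write $F$ for the integrand. For $|u|\le L$ we have $\log|q(u)|\le2|u|^\gamma+\log(1+F(u))$. For $|u|>L$, the Nikolskii and Chebyshev inequalities give
\[
\log|q(u)|\le\log(2L)+2L^\gamma+L\log(2|u|/L).
\]
Let $z$ be nonreal with $|z|\le3$. Then $\log|q(z)|$ is at most the integral of $\log|q|$ against the Poisson density $|\operatorname{Im}z|/(\pi|u-z|^2)$. This density is at most $1/|\operatorname{Im}z|$ everywhere, and at most $C/u^2$ for $|u|\ge10$. The range $|u|>L$ therefore contributes at most $C$. So does the term $2|u|^\gamma$, because $\gamma<1$. Jensen's inequality bounds the remaining term, and we obtain
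\[
\log|q(z)|\le C+\log(1+1/|\operatorname{Im}z|).
\]
Since $\log|q|$ is subharmonic, averaging over unit discs gives $|q(z)|\le C$ for $|z|\le2$. Cauchy's estimate then bounds $q'$ on $[-1,1]$.
\end{proof}

\subsection{The Lower Bound}\label{sec:labels}

All of our lower bounds use one family of labels. In each case $x$ is built from $t\sim w$ and an independent variable $z$, in one of three ways:
\[
x=t;\qquad x=tz\text{ with $z$ uniform on the unit hemisphere }\{z_1>0\};\qquad x=(t,z).
\]
Then $t$ is a function of $x$, and $\sgn(t)$ is a halfspace. For fixed $z$, each member of $\Pd$ is a polynomial of degree at most $d$ in $t$.

Choose $\Omega\ge1$ and $R\le\infty$ with $\Omega R\ge\max\{d,10\}$, and let $\beta\in(0,1)$. We call $\{|t|\le\beta/\Omega\}$ the \emph{window}, and write $\pi_0$ for its probability. Let $\psi(t)=\sgn(t)$ in the window and $\psi(t)=0$ outside it. Put
\[
b(t)=\begin{cases}\dfrac{\beta}{100(1+\Omega^2t^2)}&|t|\le R,\\[2mm]1&|t|>R,\end{cases}
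\qquad\qquad a_0(t)=c_0\beta e^{-|\Omega t|^\gamma},
\]
where $c_0=c_0(\gamma)$ is small enough that $a_0\le b/2$. Finally, choose a function $s=s(z)\in\{\pm1\}$.

With probability $b(t)$, the label is $y=s$. Otherwise it is $\sgn(t)$ in the window and a fair coin outside. Thus $\E[y\mid x]=bs+(1-b)\psi$. Since $b$ is even, direct integration gives
\begin{equation}\label{eq:labels}
\pi_0\ge2w(1)\beta/\Omega,\qquad\int_{-R}^Rbw\le\pi_0/16,\qquad\E[y\sgn(t)]\ge7\pi_0/8.
\end{equation}
A halfspace gains order $\beta$ from the window, but a polynomial gains only order $\beta^2$. We fix $\beta$ as in the next lemma.

\begin{lemma}\label{lem:window}
There is $\beta=\beta(\gamma)$ such that every univariate $q$ of degree at most $d$ satisfies
\[
\Big|\int(1-b)\psi qw\Big|\le\int_{\beta/\Omega<|t|\le R}a_0|q|w.
\]
\end{lemma}

\begin{proof}
Let $M=\Omega\int_{-R}^R|q(t)|e^{-2|\Omega t|^\gamma}dt$. By Lemma~\ref{lem:markov}, $|q|\le CM$ and $|q'|\le C\Omega M$ in the window. As $(1-b)\psi w$ is odd, the left side is at most $C\beta^2M/\Omega$. The window contributes at most $C\beta M$ to $M$, and $w(t)\ge w(0)e^{-|\Omega t|^\gamma}$. So the right side is at least $c\beta(1-C\beta)M/\Omega$. Take $\beta$ small.
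\end{proof}

With $s=1$ and enough examples, the regression polynomial is exactly constant.

\begin{lemma}\label{lem:collapse}
Let $S=\{|t|\le R\}$, and suppose that $\PP[|t|>R]\le\pi_0/16$. Suppose also that $\E[b|q|\one_S]\ge\kappa\|q\one_S\|_2>0$ for all nonzero $q\in\Pd$. If $m\ge64N/\kappa^2$, then $\Exc_\mu(d,m)\ge\pi_0/8$.
\end{lemma}

\begin{proof}
Take $s=1$. Let $\ell(q,y)=|q|$ if $y=1$, and $\ell(q,y)=q$ if $y=-1$. Then
\[
|1+q-y|-|1-y|\ge\ell(q,y)\one_S,
\]
since $y=1$ outside $S$. Given $x$, the expectation of $\ell$ is at least $b|q|-(1-b)\psi q$. Applying Lemma~\ref{lem:window} for each $z$ gives $\E[\ell\one_S]\ge\frac\kappa2\|q\one_S\|_2$.

The function $\ell$ is $1$-Lipschitz and positively homogeneous in $q$. By symmetrisation and the contraction principle \cite{LT91},
\[
\E\sup_{\|q\one_S\|_2\le1}\Big(\E[\ell\one_S]-\frac1m\sum_i\ell(q(x_i),y_i)\one_S(x_i)\Big)\le2\sqrt{N/m}\le\kappa/4.
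\]
With probability at least $1/2$, the supremum is less than $\kappa/2$. In that case $1$ is the unique minimiser, so $h$ is constant and $\E[hy]\le\E b\le\pi_0/8$. Every hypothesis has $\E[hy]\le\E b+\pi_0$. The expected correlation of $h$ with $y$ is therefore at most $5\pi_0/8$. Compare with \eqref{eq:labels}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}, part 3]
Take $R=(\frac14\log m)^{1/\gamma}\ge10$ and $\Omega=\max\{1,d/R\}$. Then $\pi_0\ge c\min\{1,R/d\}$, and $\PP[|t|>R]\le Cm^{-1/8}\le\pi_0/16$. On $[-R,R]$ we have $bw\ge cm^{-1/4}(dR)^{-2}$. By Nikolskii's inequality, Lemma~\ref{lem:collapse} applies with $\kappa=cm^{-1/4}d^{-4}R^{-2}$. It requires $m^{1/2}\ge Cd^9R^4$, which holds when $m$ is a large enough multiple of $d^{20}$.
\end{proof}

\section{Spherically Symmetric Distributions}

We start from the usual approximation under the Gaussian distribution \cite{DKN10}, and correct it at the distant examples with a homogeneous polynomial in the irrelevant coordinates. In this section, up to the proof of Corollary~\ref{cor:radial}, constants are absolute.

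Let $\mathcal H$ be the space of homogeneous polynomials of degree $d$ on $\R^{n-1}$, with the $L_2$ norm of the uniform distribution on the unit sphere. Its dimension is $M=\binom{n+d-2}{d}$, which is at least $N/2$ when $n\ge Cd$.

\begin{lemma}\label{lem:interp}
Let $d$ be odd, $n\ge Cd^4$ and $k\le M/2$. Fix $\xi_1,\dots,\xi_k\in\R$, and let $u_1,\dots,u_k$ be independent uniform unit vectors in $\R^{n-1}$. On an event $G$ of probability at least $1-2^{-d}$, there is $Y\in\mathcal H$ with $Y(u_i)=\xi_i$ for all $i$, and
\[
\E[\|Y\|^2\one_G]\le\frac4M\sum_i\xi_i^2.
\]
\end{lemma}

\begin{proof}
Define $\phi(u)\in\mathcal H$ by $Y(u)=\sqrt M\langle Y,\phi(u)\rangle$ for all $Y\in\mathcal H$. Then $\E[\phi(u)\phi(u)^\top]=I/M$, and $\|\phi(u)\|=1$ on the sphere by rotation invariance. Let $\Pi_i$ be the projection onto the orthogonal complement of $\{\phi(u_j):j\ne i\}$, and let $\lambda_i=\|\Pi_i\phi(u_i)\|^2$.

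Given the other points, $\lambda_i$ is a polynomial of degree $2d$ in $u_i$. On the sphere it has values in $[0,1]$ and mean at least $1/2$. Bernstein's inequality on great circles shows that it is $2d$-Lipschitz. By concentration on the sphere \cite[\S5.1]{Ver18}, $\PP[\lambda_i<1/4]\le2e^{-cn/d^2}$. Let $G$ be the event that $\lambda_i\ge1/4$ for all $i$. Since $k\le n^d$ and $n\ge Cd^4$, it has the stated probability.

On $G$, put $Y_i=\Pi_i\phi(u_i)/(\sqrt M\lambda_i)$ and $Y=\sum_i\xi_iY_i$. Then $Y_i(u_j)=\one[i=j]$ and $\|Y_i\|^2\le4/M$. Since $d$ is odd, replacing $u_i$ by $-u_i$ changes the sign of $Y_i$, and preserves $G$ and the other $Y_j$. So the cross terms in $\E[\|Y\|^2\one_G]$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
We may assume that $m\ge N$. After scaling and rotating, $R=\sqrt n$ and the halfspace is $f(x)=\sgn(x_1-\theta)$.

Set $\Omega=\sqrt d/(4e)$. Let $F$ be the convolution of $\sgn(\cdot-\theta)$ with the probability density proportional to $(\sin(\Omega t/4)/t)^4$. Then $|F|\le1$, the spectrum of $F$ lies in $[-\Omega,\Omega]$, and $\int|F(t)-\sgn(t-\theta)|\,dt\le C/\Omega$. Given $|x|$, the density of $x_1$ is at most $C\sqrt n/|x|$. Hence
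\begin{equation}\label{eq:smooth}
\E|F(x_1)-f(x)|\le C\,\E\min\{1,R/(\sqrt d|x|)\}.
\end{equation}
Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $d-1$. By Bernstein's inequality,
\[
|F(t)-P(t)|\le(\Omega|t|)^d/d!\le\big(|t|/(4\sqrt d)\big)^d.
\]
Write $x=(t,\sigma u)$, where $\sigma\ge0$ and $u$ is a uniform unit vector independent of $(t,\sigma)$. Put $\xi=(F(t)-P(t))/\sigma^d$, with $\xi=0$ if $x=0$. Given $|x|>0$, the ratio $t/\sigma$ has the same law as for a standard Gaussian vector. Therefore
\[
\E\big[\xi^2\,\big|\,|x|\big]\le(16d)^{-d}\prod_{j=1}^d\frac{2j-1}{n-1-2j}\le(4n)^{-d}.
\]

Let $Z=\{i:|x_i|>\sqrt n\}$. By the Chernoff bound, $|Z|\le N/4\le M/2$ except with probability $e^{-N/24}\le2^{-d}$. Condition on norms $|x_i|$ for which this holds. Apply Lemma~\ref{lem:interp} to $(u_i,\xi_i)_{i\in Z}$, conditionally on the $\xi_i$. We obtain $G$ and $Y$ with $\E[\|Y\|^2\one_G]\le2(4n)^{-d}$. On $G$, define
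\[
p(t,\sigma u)=P(t)+Y(\sigma u).
\]
Then $p\in\Pd$ and $p(x_i)-F(t_i)=\sigma_i^d(Y(u_i)-\xi_i)$. This is zero for $i\in Z$. For $i\notin Z$, we have $\sigma_i\le\sqrt n$, and $u_i$ is independent of $(G,Y)$. So
\[
\E\big[|p(x_i)-F(t_i)|\one_G\big]\le n^{d/2}(\sqrt2+1)(4n)^{-d/2}\le3\cdot2^{-d}.
\]
On the exceptional events we use $p=0$. Thus $A(f)$ exceeds the bound in \eqref{eq:smooth} by at most $5\cdot2^{-d}$. The expectation on the right of \eqref{eq:smooth} is at least $7/(8\sqrt d)$, so it absorbs this term. Lemma~\ref{lem:KKMS} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radial}]
The inapproximability is Theorem~\ref{thm:BS} applied on each line through the origin. Next, apply Lemma~\ref{lem:collapse} with $\Omega=1$ and $R=\infty$. Some $\kappa=\kappa(n,d,\gamma)>0$ is admissible, because all norms on $\Pd$ are equivalent. This proves part 1.

For part 2, use Theorem~\ref{thm:sphere} with $R=C\log^{1/\gamma}(1/\eps)$. Since $\E\min\{1,\delta/|t|\}\le C\delta\log(1/\delta)$ for $\delta\le1/2$, an odd degree $d=O(\eps^{-2}\log^{2+2/\gamma}(1/\eps))$ suffices.
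\end{proof}

\section{Product Distributions}

Once the last $n-1$ coordinates of the examples are fixed, a polynomial becomes a list of $m$ univariate polynomials, whose $j$th coefficients range over a subspace of $\R^m$. We will use only the dimensions of these subspaces.

Given subspaces $V_0,\dots,V_d$ of $\R^m$, let $\V=V_0\times\dots\times V_d$. For $p=(p^0,\dots,p^d)\in\V$, write $p_i(t)=\sum_jp^j_it^j$.

\begin{theorem}[Transfer Theorem]\label{thm:transfer}
There is $B=B(\gamma)\ge2$ such that, for all $\Lambda\ge1$ and $\eta>0$, the following holds for some $\alpha=\alpha(\gamma,\Lambda,\eta)>0$. Suppose that
\[
\sum_jB^j\dim V_j\le\alpha m.
\]
Let $a,f_1,\dots,f_m$ be measurable functions on $\R$ with $\Lambda^{-1}\le a(t)e^{|t|^\gamma}\le\Lambda$ and $|f_i|\le1$. Let $t_1,\dots,t_m$ be independent with density $w$. Then
\[
\E\min_{p\in\V}\frac1m\sum_ia(t_i)|p_i(t_i)-f_i(t_i)|\ \ge\ \min_i\inf_{\deg q\le d}\int a|q-f_i|w\ -\ \eta.
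\]
\end{theorem}

The proof has three steps.
\begin{itemize}
\item[\S\ref{sec:loo}] We smooth the loss, and show that removing an example of small leverage hardly changes the fit.
\item[\S\ref{sec:dim}] We split the leverage into contributions from the different powers of $t$, and bound these on average by dimensions.
\item[\S\ref{sec:tails}] The $j$th contribution is, up to the weight, a polynomial of degree $2j$ in $t_i$. This lets us extend the average bound to every value of $t_i$, however unlikely.
\end{itemize}
We deduce Theorem~\ref{thm:product} in Section~\ref{sec:final}.

\subsection{Removing One Example}\label{sec:loo}

Let $\rho(r)=|r|-\log(1+|r|)$. Then $\rho'(r)=r/(1+|r|)$ and $\rho''(r)=(1+|r|)^{-2}$. Considering equal and opposite signs separately gives
\begin{equation}\label{eq:secant}
(\rho'(r)-\rho'(r'))(r-r')\ge\frac{(r-r')^2}{(1+|r|)(1+|r'|)}.
\end{equation}
Fix $\lambda\ge1$ and $\zeta>0$. Until Section~\ref{sec:final}, constants may depend on $\gamma$, $\Lambda$ and $\lambda$, but not on $\zeta$. Define
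\[
\Phi(p)=\frac\zeta2|p|^2+\sum_k\rho(r_k(p)),\qquad r_k(p)=\lambda a(t_k)\big(p_k(t_k)-f_k(t_k)\big).
\]
Let $\phi_k\in\V$ be the gradient of the affine function $r_k(\cdot)$. Write $r_k$ for its value at the minimiser of $\Phi$, and put $D_k=(1+|r_k|)^{-2}$ and $g_k=\sqrt{D_k}\,\phi_k$. The Hessian of $\Phi$ at its minimiser is
\[
H=\zeta I+\sum_kg_kg_k^\top.
\]
Now omit the $i$th term of $\Phi$, and write $r^i_k$ for the value of $r_k(\cdot)$ at the new minimiser. The Hessian of the new objective there is
\[
H_i=\zeta I+\sum_{k\ne i}(1+\delta^i_k)g_kg_k^\top,\qquad1+\delta^i_k=\frac{(1+|r_k|)^2}{(1+|r^i_k|)^2}.
\]
Neither the new minimiser nor $H_i$ depends on $t_i$. Let $\tau=10^{-3}$, and call $i$ \emph{stable} if $\phi_i^\top H_i^{-1}\phi_i\le\tau$.

\begin{lemma}\label{lem:loo}
If $i$ is stable, then $\sum_{k\ne i}(\delta^i_k)^2\le1/16$, $|r_i-r^i_i|\le1$ and $H\preceq2H_i$. Moreover,
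\[
\sum_{i\text{ unstable}}D_i\le(4/\tau)\dim\V.
\]
\end{lemma}

\begin{proof}
Let $\tilde H_i=H-g_ig_i^\top$, and let $v$ be the difference of the two minimisers. At the old minimiser, the new objective has gradient $-\rho'(r_i)\phi_i$. By \eqref{eq:secant},
\begin{equation}\label{eq:loo}
\zeta|v|^2+\sum_{k\ne i}\frac{(r_k-r^i_k)^2}{(1+|r_k|)(1+|r^i_k|)}\le|\phi_i^\top v|.
\end{equation}
Suppose that $i$ is stable. Put $\xi_k=|r_k-r^i_k|/(1+|r^i_k|)$ and $X^2=v^\top H_iv=\zeta|v|^2+\sum_{k\ne i}\xi_k^2$. The ratio $(1+|r_k|)/(1+|r^i_k|)$ is within $\xi_k\le X$ of $1$. So \eqref{eq:loo} gives $X^2/(1+X)\le\sqrt\tau X$, and $X\le2\sqrt\tau$. It follows that $|\delta^i_k|\le3\xi_k$, that $\sum_k(\delta^i_k)^2\le36\tau\le1/16$, and that $|r_i-r^i_i|=|\phi_i^\top v|\le2\tau$. Also $\tilde H_i\preceq\frac43H_i$ and $g_ig_i^\top\preceq\tau H_i$, so $H\preceq2H_i$.

Inequality \eqref{eq:loo} is symmetric in $r_k$ and $r^i_k$. So the same argument gives $\tilde H_i\preceq\frac43H_i$ under the alternative assumption $\phi_i^\top\tilde H_i^{-1}\phi_i\le\tau$. Consequently, an unstable $i$ has $\phi_i^\top\tilde H_i^{-1}\phi_i\ge\tau/2$. The Sherman--Morrison formula then gives $g_i^\top H^{-1}g_i\ge\tau D_i/4$. Finally, $\sum_ig_i^\top H^{-1}g_i\le\dim\V$.
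\end{proof}

\subsection{Counting Dimensions}\label{sec:dim}

Let $\V_{<j}=\{p\in\V:p^l=0\text{ for all }l\ge j\}$, and let $n_j=\sum_{l\ge j}\dim V_l$ be its codimension. For a positive definite operator $K$ on $\V$, let $S_j(K)$ be the inverse of the block of $K$ on $\V_{<j}$, extended by zero. Put $T_j(K)=K^{-1}-S_j(K)$. Then $K^{1/2}S_j(K)K^{1/2}$ is the orthogonal projection onto $K^{1/2}\V_{<j}$, and $K^{1/2}T_j(K)K^{1/2}$ is the complementary projection, of rank $n_j$. In particular,
\begin{equation}\label{eq:trace}
\sum_kg_k^\top T_j(H)g_k\le n_j.
\end{equation}
We need this bound with $H_i$ in place of $H$. Since $n_j$ may be exponentially smaller than $\dim\V$, the error must be proportional to $n_j$.

\begin{lemma}\label{lem:levels}
For every $j$, we have $\sum_{i\text{ stable}}g_i^\top T_j(H_i)g_i\le20n_j$.
\end{lemma}

\begin{proof}
Write $S=S_j(H)$, $T=T_j(H)$, $\|g\|_T^2=g^\top Tg$ and $P_{lk}=g_l^\top Sg_k$. Since $\sum_kg_kg_k^\top\preceq H$, we have $0\preceq P\preceq I$. Hence $\sum_kP_{lk}^2\le1$ for every $l$.

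For stable $i$, let $u=S_j(H_i)g_i\in\V_{<j}$ and $v_{ik}=g_k^\top u$. Note that $0\le v_{ii}\le\tau$. The vector
\begin{equation}\label{eq:e}
e=g_i-H_iu=(1+v_{ii})g_i-\sum_{k\ne i}\delta^i_kv_{ik}g_k-Hu
\end{equation}
is orthogonal to $\V_{<j}$, so $Se=0$. Also $SHu=u$ and $THu=0$. Applying $g_l^\top S$ to \eqref{eq:e} gives
\[
v_{il}=(1+v_{ii})P_{li}-\sum_{k\ne i}P_{lk}\delta^i_kv_{ik}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:loo}, $v_{il}^2\le8P_{li}^2+\frac18\sum_kP_{lk}^2v_{ik}^2$. The sums $W_l=\sum_{i\text{ stable}}v_{il}^2$ therefore satisfy $W_l\le8+\frac18\max_kW_k$. Hence $W_l\le10$ for all $l$.

Next, $e=H_iT_j(H_i)g_i$. Using $H\preceq2H_i$, then $Se=0$, and then \eqref{eq:e}, we obtain
\[
g_i^\top T_j(H_i)g_i=e^\top H_i^{-1}e\le2e^\top H^{-1}e=2\|e\|_T^2\le16\|g_i\|_T^2+\frac14\sum_kv_{ik}^2\|g_k\|_T^2.
\]
Sum over stable $i$, and use $W_k\le10$ and \eqref{eq:trace}.
\end{proof}

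\subsection{From the Bulk to the Tails}\label{sec:tails}

Let $\chi_{i,t}\in\V$ represent the functional $p\mapsto p_i(t)$, so that $\phi_i=\lambda a(t_i)\chi_{i,t_i}$. For $0\le j\le d$, define
\[
\Delta_{ij}(t)=\chi_{i,t}^\top\big(S_{j+1}(H_i)-S_j(H_i)\big)\chi_{i,t}.
\]
This is a nonnegative polynomial of degree at most $2j$ in $t$, and its coefficients do not depend on $t_i$. Call a real number $t$ \emph{safe for $i$} if $\lambda^2a(t)^2\sum_j\Delta_{ij}(t)\le\tau$. Thus $i$ is stable exactly when $t_i$ is safe for $i$. Define
\[
Z_i(t)=\begin{cases}\lambda^2a(t)^2\sum_jB^j\Delta_{ij}(t)&\text{if $t$ is safe for $i$,}\\1&\text{otherwise.}\end{cases}
\]
Since $S_{j+1}-S_j\preceq T_j$ and $\sum_jB^jn_j\le2\alpha m$, Lemmas~\ref{lem:loo} and~\ref{lem:levels} give $\sum_iD_iZ_i(t_i)\le C\alpha m$. We also have $\sum_i(1+|r_i|)\le Cm$, because $|r|\le2\rho(r)+1$ and $\min\Phi\le\Phi(0)\le\lambda\Lambda m$. Now write $Z_i^{1/3}=(D_iZ_i)^{1/3}(1+|r_i|)^{2/3}$, apply H\"older's inequality, and take expectations. This yields
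\begin{equation}\label{eq:avg}
\frac1m\sum_i\E\int Z_i^{1/3}w\le C\alpha^{1/3}.
\end{equation}

\begin{lemma}\label{lem:tails}
Let $K=3^{1/\gamma}$ and $B=2(32K)^2$. There is $\eps_0=\eps_0(\gamma,\Lambda,\lambda)>0$ such that, if $\int Z_i^{1/3}w\le\eps_0$, then every real number is safe for $i$.
\end{lemma}

\begin{proof}
Let $R\ge1$, and suppose that the safe points fill at least half of $[-R,R]$. The part of this interval where $Z_i^{1/3}>2\eps_0/w(R)$ has measure at most $1/2$. Hence, on a subset of measure at least $R/2$,
\[
\sum_jB^j\Delta_{ij}\le M:=C\eps_0^3e^{5R^\gamma}.
\]
By the Remez inequality, $\Delta_{ij}\le(32K)^{2j}B^{-j}M=2^{-j}M$ on $[-2KR,2KR]$. So $\sum_j\Delta_{ij}\le2M$ there. For $|t|\ge KR$ we have $a(t)^2\le\Lambda^2e^{-6R^\gamma}$. If $\eps_0$ is small enough, independently of $R$, it follows that all $t$ with $KR\le|t|\le2KR$ are safe. For $R=1$, the bound $a\le\Lambda$ shows that all of $[-2K,2K]$ is safe.

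The supposition holds for $R=1$, since the unsafe points of $[-1,1]$ have measure at most $\eps_0/w(1)$. By induction over $R=1,2,4,\dots$, all of $[-2KR,2KR]$ is safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $J\le\Lambda$ be the minimum on the right side of the theorem. Call $i$ \emph{good} if $\int Z_i^{1/3}w\le\eps_0$. This event is determined by $(t_k)_{k\ne i}$. By \eqref{eq:avg}, the expected fraction of good indices is at least $1-C\alpha^{1/3}$.

If $i$ is good, then it is stable for every value of $t_i$, so $\rho(r_i)\ge\rho(r^i_i)-1$. Here $r^i_i=\lambda a(t_i)(q(t_i)-f_i(t_i))$, for a polynomial $q$ that does not depend on $t_i$. For $\kappa\in(0,1)$ we have $\rho(r)\ge(1-\kappa)|r|-\log(1/\kappa)$. Thus, for good $i$,
\[
\frac1\lambda\,\E\big[\rho(r_i)\,\big|\,(t_k)_{k\ne i}\big]\ge(1-\kappa)J-\frac{1+\log(1/\kappa)}{\lambda}.
\]
For the other indices we use $\rho\ge0$. Choose $\kappa$ small, then $\lambda$ large, and then $\alpha$ small. We get $\E\min\Phi\ge\lambda m(J-\eta)$ for every $\zeta>0$. Let $\zeta\to0$ by bounded convergence, and use $\rho(r)\le|r|$.
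\end{proof}

\subsection{The Lower Bound}\label{sec:final}

A lower bound on the regression loss does not yet show that the algorithm fails. The choice of $\hat\theta$ can exploit an arbitrarily weak dependence of $\hat p$ on $x_1$. To prevent this, we force $\hat p$ to be positive on one half of the window and negative on the other. Any threshold is then useless on one of the halves.

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Write $x=(t,z)$, and use the labels of Section~\ref{sec:labels} with $\Omega=1$ and $R=\infty$. Then $\pi_0\ge c$. Let $\eta=\eta(\gamma)$ be a small constant, and let $s(z)=\sgn(z_1+\dots+z_{n-1})$. Polynomials are dense in $L_1$ of the Gaussian measure, and the normalised sum of the $z_k$ converges to a Gaussian with all moments bounded. So there are constants $d_0$ and $n_0$ such that, for $n\ge n_0$, some polynomial $P$ of degree at most $d_0$ has $\E|P-s|\le\eta$. The assumption $1\le d\le cn$ ensures that $n\ge n_0$.

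\emph{Case $d<d_0$.} By hypercontractivity \cite[\S3]{MOO10}, every $q\in\Pd$ has $\|q\|_4\le C\|q\|_2$, with $C$ independent of $n$. H\"older's inequality gives $\|q\|_2^4\le\E[b|q|]\,\|q\|_4^3\,\|1/b\|_4$. Hence $\E[b|q|]\ge c\|q\|_2$, and Lemma~\ref{lem:collapse} gives the result.

\emph{Case $d\ge d_0$.} Let $L(p)=\frac1m\sum_i|p(x_i)-y_i|$, and let $\bar L(p)$ be its expectation over the labels, for fixed $p$ and $x_i$. We have the identity
\[
|p-y|=\max\{1,|p|\}-\frac y2\int_{-1}^1\sgn(p-\theta)\,d\theta.
\]
So \eqref{eq:VC}, with $g=y-\E[y\mid x]$, gives $\E\sup_p|L(p)-\bar L(p)|\le C\sqrt{N/m}$. Since $\E|s-y|=1-\E b$, comparison with $P$ shows that
\begin{equation}\label{eq:upperloss}
\E\bar L(\hat p)\le1-\E b+\eta+C\sqrt{N/m}.
\end{equation}

Write $s_i=s(z_i)$. In the window, set $a=1-b$ and $f_i(t)=\sgn(t)$. Outside it, set $a=a_0$ and $f_i(t)=s_i$. Since $a_0\le b/2$, every $p$ satisfies
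\begin{equation}\label{eq:split}
\bar L(p)\ge\frac1m\sum_i\Big(\frac{b(t_i)}2|p(x_i)-s_i|+a(t_i)|p(x_i)-f_i(t_i)|+(1-b(t_i))\one[|t_i|>\beta]\Big).
\end{equation}
For any univariate polynomial $q$, we have $|s_i+q-\sgn t|\ge|s_i-\sgn t|-q\sgn t$. By Lemma~\ref{lem:window} and the evenness of $b$ and $w$,
\[
\int a\,|s_i+q-f_i|\,w\ge\int_{-\beta}^\beta(1-b)w.
\]
Condition on $z_1,\dots,z_m$. Let $V_j\subseteq\R^m$ consist of the values at these points of the polynomials in $z$ of degree at most $d-j$. Then
\[
\dim V_j\le\binom{n-1+d-j}{d-j}\le(d/n)^jN.
\]
If $d\le n/(2B)$ and $m\ge2N/\alpha$, then Theorem~\ref{thm:transfer} applies to the middle term of \eqref{eq:split}. At $p=\hat p$, the last two terms therefore have total expectation at least $1-\E b-\eta$. Together with \eqref{eq:upperloss}, this gives
\[
\E\,\frac1m\sum_ib(t_i)|\hat p(x_i)-s_i|\le4\eta+C\sqrt{N/m}.
\]
Let $U$ be the set of points in the window at which $s\hat p\le0$. On $U$ we have $b|\hat p-s|\ge\beta/200$. Applying \eqref{eq:VC} separately to the parts of the window where $s=1$ and $s=-1$, we obtain $\E\mu(U)\le C(\eta+\sqrt{N/m})$. This constant does not depend on $\eta$. So $\E\mu(U)\le\pi_0/16$ when $\eta$ is small and $m\ge CN$.

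If $\hat\theta\ge0$, then $h=-1$ on the half of the window where $s=-1$, except on $U$. If $\hat\theta<0$, then $h=1$ on the half where $s=1$, except on $U$. Each half has probability $\pi_0/2$, and $(1-b)\psi$ has mean zero on it. Therefore
\[
\E_{x,y}[hy]\le\E b+\pi_0/2+2\mu(U).
\]
The expectation of this over the sample is at most $11\pi_0/16$. By \eqref{eq:labels}, the excess error is at least $3\pi_0/32$.

\emph{The upper bound.} For a unit vector $v$, the variable $v\cdot x$ has density at most $C\sqrt n$, because some coordinate of $v$ has absolute value at least $1/\sqrt n$. Moreover, $|v\cdot x|\le C\sqrt n\log^{1/\gamma}(nm)$ except with probability $m^{-2}$. Applying \eqref{eq:density} to polynomials in $v\cdot x$ gives $A(f)\le Cn\log^{1/\gamma}(nm)/d+8/m$ for every halfspace $f$. Take $m=\lceil CN/\eps^2\rceil$. Since $N\le(d+1)^n$, this bound is at most $\eps$ for some $d\le(n/\eps)^C$. Now apply Lemma~\ref{lem:KKMS}.
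\end{proof}

\section{Further Work}

Our results leave several questions open.

What happens under $w_\gamma^n$ when $m$ is below a large constant multiple of $N$? We expect that the algorithm overfits, but Theorem~\ref{thm:product} does not cover this range. It would also be good to find the exact degree threshold, which we have placed between $\Omega(n)$ and $n^{O(1)}$.

Which distributions behave like the spherical ones? Theorems~\ref{thm:sphere} and~\ref{thm:transfer} suggest that the relevant quantity is the fraction of the feature space that grows rapidly in the heavy-tailed direction. A general criterion of this kind would be an analogue of Bernstein's approximation problem for random samples.

\end{document}
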